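\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,bm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\Tm}{T_{\mathrm{max}}}
\newcommand{\Ch}{\mathrm{Ch}}
\renewcommand{\abstractname}{Summary}

\title{A Short Proof of the Batch Updating Formula over a Meta-Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakahara and Matsushima showed that the sequentially updated parameters of a posterior distribution over a meta-tree can be computed in one batch. We give a shorter, self-contained proof: at a fixed node, we multiply two identities over the data points and add the results. The same two identities yield the posterior distribution and the marginal likelihood.
\end{abstract}

\section{Introduction}

A meta-tree is the set of all prunings of a fixed decision tree. Under a prior that splits each node with its own probability, the posterior has the same form as the prior, and its split probabilities can be updated one data point at a time \cite{Suko,MTRF}. The main theorem of Nakahara and Matsushima \cite[Theorem 1]{NM} obtains the result of all these updates from a single pass over the nodes.

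Their proof invokes a general theorem on random trees \cite[Theorem 7]{FRT}, which rests on a recursive evaluation of a sum over all prunings. The other proofs of such posterior formulas that we know of, including recent ones \cite{Saito,PF}, also evaluate this sum or its integral analogue.

In this paper, we remove that step. We show that the products of the denominators in the sequential rule satisfy the batch recursion, and the theorem follows at once. This argument involves only a node and its children, and it uses no distribution on trees. We then identify the posterior in a few more lines, so that no earlier result is assumed.

\section{Preliminaries}

We work in the model of \cite{NM}. Let $\Tm$ be the perfect $M$-ary tree of depth $D_{\mathrm{max}}$, with root $s_\lambda$, and let $\Ch(s)$ be the set of children of $s$. The meta-tree consists of the subtrees $T$ rooted at $s_\lambda$ in which each node keeps all of its children or none. We write $\mathcal I(T)$ and $\mathcal L(T)$ for the inner nodes and the leaves of $T$.

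For numbers $h_s\in[0,1]$ with $h_s=0$ on $\mathcal L(\Tm)$, put
\begin{equation}
P_h(T)\coloneqq\prod_{s\in\mathcal I(T)}h_s\prod_{s\in\mathcal L(T)}(1-h_s).
\end{equation}
This is a probability distribution, by the usual branching description (cf.\ \cite[Sect.\ 3.1]{PK}). Indeed, toss independent coins, with probability $h_s$ of heads at node $s$, and grow a tree from the root by splitting on heads and stopping on tails. The result is $T$ exactly when $\mathcal I(T)$ shows heads and $\mathcal L(T)$ shows tails. The prior is $p(T)=P_g(T)$ for given parameters $g_s$ of this kind.

Each inner node $s$ of $\Tm$ has a fixed feature index $k_s$. An input $\bm x\in\{1,\dots,M\}^K$ descends from the root, moving from $s$ to its $x_{k_s}$th child. Given $T$, the leaves carry independent parameters $\theta_s$, whose priors $p(\theta_s)$ may depend on $s$ but not on $T$. Given also these parameters and the inputs $\bm x^n$, the outputs $y^n$ are independent, and $y_i$ has density $p(y_i|\theta_s)$, where $s$ is the leaf of $T$ on the path of $\bm x_i$.

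Let $N_s$ be the set of $i\le n$ such that the path of $\bm x_i$ in $\Tm$ contains $s$. Define
\begin{align}
m_s&\coloneqq\int\prod_{i\in N_s}p(y_i|\theta_s)\,p(\theta_s)\,\mathrm d\theta_s,\\
r_{s,i}&\coloneqq\int p(y_i|\theta_s)\,p(\theta_s|\bm x^{i-1},y^{i-1})\,\mathrm d\theta_s\qquad(i\in N_s),
\end{align}
where $p(\theta_s|\bm x^{i-1},y^{i-1})\propto p(\theta_s)\prod_{j\in N_s,\,j<i}p(y_j|\theta_s)$. Empty products equal $1$, and the integrals are assumed finite. We have
\begin{equation}
m_s=\prod_{i\in N_s}r_{s,i},\qquad
p(y^n|\bm x^n,T)=\prod_{s\in\mathcal L(T)}m_s.\label{model}
\end{equation}
The first equality is the chain rule. The second holds because the sets $N_s$, $s\in\mathcal L(T)$, partition the sample and the $\theta_s$ are independent.

The formulas of \cite{NM} presuppose nonzero denominators. We do the same at first and lift this restriction at the end of Sect.~\ref{main}.

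\section{Previous studies: sequential updating and sums over trees}

Write $g_{s,i}$ for the parameter called $g_{s|\bm x^i,y^i}$ in \cite{NM}. It is defined by the following rule \cite{Suko,MTRF}, which comes from Bayes coding for context trees \cite{MH}. Start from $g_{s,0}\coloneqq g_s$. For $s\in\mathcal L(\Tm)$ and $i\in N_s$, set $q_{s,i}\coloneqq r_{s,i}$. For $s\in\mathcal I(\Tm)$ and $i\in N_s$, let $c(i)$ be the child of $s$ on the path of $\bm x_i$, and set
\begin{equation}
q_{s,i}\coloneqq(1-g_{s,i-1})\,r_{s,i}+g_{s,i-1}\,q_{c(i),i},\qquad
g_{s,i}\coloneqq\frac{g_{s,i-1}\,q_{c(i),i}}{q_{s,i}}.\label{seq}
\end{equation}
If $s\in\mathcal L(\Tm)$ or $i\notin N_s$, set $g_{s,i}\coloneqq g_{s,i-1}$.

\begin{prop}[\cite{Suko,MTRF}]\label{prop}
For each $i$, we have $p(T|\bm x^i,y^i)=P_h(T)$ with $h_s=g_{s,i}$.
\end{prop}

We do not use this proposition. It will follow from Corollary~\ref{coro}.

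The earlier batch arguments identify the recursion \eqref{batch} below with a mixture over subtrees, as in context-tree weighting \cite{CTW}. In \cite[Lemma 1]{FRT}, this is done by decomposing the set of trees at the root and factorizing the sum recursively. A telescoping product then gives the posterior \cite[Theorem 7]{FRT}. The proof of \cite[Lemma 1]{Saito} has the same two stages. Paulichen and Freguglia \cite{PF} define the split probabilities through sums over subtrees and prove a recursion for those sums. Papageorgiou and Kontoyiannis \cite[Proposition 3.2]{PK} induct on the number of splits, with the sum already evaluated in \cite[Theorem 3.1]{BCT}. For related density models, Hutter \cite{Hutter} and Wong and Ma \cite{WM} introduce the model induced below each node, integrate it recursively, and read off the posterior.

To reach $g_{s,n}$ by these routes, one also needs Proposition~\ref{prop}, and must then pass from equal distributions to equal parameters. The last step needs a further argument when some split probability is zero. For example, if $g_{s_\lambda}=0$, the posterior is concentrated on the one-node tree and determines no parameter below the root.

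\section{Main results: a direct proof of batch updating}\label{main}

Write $q_s$ for the quantity called $q(y_s|\bm x_s,s)$ in \cite{NM}. It is defined from the leaves upward by
\begin{equation}
q_s\coloneqq\begin{cases}
m_s,&s\in\mathcal L(\Tm),\\
(1-g_s)\,m_s+g_s\prod_{c\in\Ch(s)}q_c,&s\in\mathcal I(\Tm).
\end{cases}\label{batch}
\end{equation}

\begin{theo}[{\cite[Theorem 1]{NM}}]\label{theo}
At every node $s$ of $\Tm$,
\begin{equation}
g_{s,n}=\begin{cases}
g_s\prod_{c\in\Ch(s)}q_c\big/q_s,&s\in\mathcal I(\Tm),\\
g_s,&s\in\mathcal L(\Tm).
\end{cases}\label{result}
\end{equation}
\end{theo}

\noindent\textit{Proof:}
Put $Q_s\coloneqq\prod_{i\in N_s}q_{s,i}$. At a leaf, the parameter never changes, and $Q_s=m_s$ by \eqref{model}. At an inner node, \eqref{seq} gives, for each $i\in N_s$,
\begin{equation}
g_{s,i}\,q_{s,i}=g_{s,i-1}\,q_{c(i),i},\qquad
(1-g_{s,i})\,q_{s,i}=(1-g_{s,i-1})\,r_{s,i}.\label{step}
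\end{equation}
Apply these identities for all $i\in N_s$, from the last to the first. The other indices leave the parameter unchanged, and $N_s$ is the disjoint union of the $N_c$, $c\in\Ch(s)$. Hence
\begin{equation}
g_{s,n}\,Q_s=g_s\prod_{c\in\Ch(s)}Q_c,\qquad
(1-g_{s,n})\,Q_s=(1-g_s)\,m_s.\label{pair}
\end{equation}
Adding the two equations shows that $Q$ satisfies the recursion \eqref{batch} that defines $q$. Thus $Q=q$, and the first equation is \eqref{result}.
\hfill$\Box$

\medskip
Willems and Tjalkens \cite{WT} obtained a sequential form of context-tree weighting by taking ratios of consecutive block probabilities at each node. The proof above runs that relation backward.

The identities \eqref{pair} also give the Bayesian meaning of the formulas.

\begin{coro}\label{coro}
We have $p(y^n|\bm x^n)=q_{s_\lambda}$ and $p(T|\bm x^n,y^n)=P_h(T)$ with $h_s=g_{s,n}$.
\end{coro}

\noindent\textit{Proof:}
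We use \eqref{pair} with $Q=q$; its second equation holds at the leaves of $\Tm$ as well. Start from the product $q_{s_\lambda}P_h(T)$ and visit the nodes of $T$, parents before children. At an inner node of $T$, replace $h_sq_s$ by $g_s\prod_{c\in\Ch(s)}q_c$, which supplies each child with its factor $q_c$. At a leaf of $T$, replace $(1-h_s)q_s$ by $(1-g_s)m_s$. This gives
\begin{equation}
q_{s_\lambda}P_h(T)=P_g(T)\prod_{s\in\mathcal L(T)}m_s=p(T)\,p(y^n|\bm x^n,T).\label{joint}
\end{equation}
Since $P_h$ is a probability distribution, summing over $T$ gives $q_{s_\lambda}=p(y^n|\bm x^n)$. Dividing \eqref{joint} by this number gives the posterior.
\hfill$\Box$

\medskip
Applied to the first $i$ data points, the corollary proves Proposition~\ref{prop}. The cancellation leading to \eqref{joint} is the telescoping product of \cite{FRT,Saito}, which is also familiar from the renormalization of weighted grammars \cite{Chi}. The saving here is that \eqref{joint} determines the normalizing constant, which therefore needs no separate calculation.

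One may also read Theorem~\ref{theo} as saying only that the right-hand side of \eqref{result} parameterizes the posterior. For that reading, the proof of Corollary~\ref{coro} suffices alone. Take \eqref{result} as the definition of $g_{s,n}$. Clearing the denominator gives the first equation of \eqref{pair} with $Q=q$, and subtracting it from \eqref{batch} gives the second.

Finally, the proofs cover zero denominators. If $q_{s,i}=0$ in \eqref{seq}, both of its summands vanish, so \eqref{step} holds for any choice of $g_{s,i}\in[0,1]$. If the earlier data at $s$ have marginal likelihood zero, let $r_{s,i}$ be any nonnegative number; the chain rule in \eqref{model} then reads $0=0$. We derived \eqref{pair}, $Q=q$ and \eqref{joint} without dividing, so they remain true. Hence, for all such choices, \eqref{result} holds wherever its right-hand side is defined, and the posterior formula holds whenever $p(y^n|\bm x^n)>0$.

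\section{Example}

Let $M=2$, and let $s$ be a node with $g_s=1/2$ whose children are leaves of $\Tm$. Take Bernoulli outputs with uniform priors. Suppose that three inputs pass through $s$ to its first, second and first child, with outputs $1,0,1$. Table~\ref{table} lists the sequential updates. The batch formulas give $q_s=\frac12\cdot\frac1{12}+\frac12\cdot\frac16=\frac18$ and $g_{s,3}=(\frac12\cdot\frac16)/\frac18=\frac23$, in agreement with the table. Neither calculation involves the ancestors of $s$.

\begin{table}[htbp]
\centering
\caption{Exact sequential updates at one node, and their products.}\label{table}
\medskip
\begin{tabular}{c|ccc|l}
$i$&1&2&3&product over $i$\\
\hline
$r_{s,i}$&$1/2$&$1/3$&$1/2$&$m_s=1/12$\\
$q_{c(i),i}$&$1/2$&$1/2$&$2/3$&$\prod_c q_c=1/6$\\
$q_{s,i}$&$1/2$&$5/12$&$3/5$&$Q_s=1/8$\\
$g_{s,i}$&$1/2$&$3/5$&$2/3$&\\
\hline
\end{tabular}
\end{table}

\end{document}
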